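# A criterion for the almost sure convergence of kernel derivative estimates over classes of strongly mixing noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study kernel estimates of the derivatives of a regression function with equispaced design and stationary strongly mixing noise. The kernel has rapidly decreasing tails, and the bandwidth is any nonincreasing sequence with $h_n\to0$ and $nh_n\to\infty$. For every centered nondegenerate marginal law and every mixing rate, we give a necessary and sufficient condition for almost sure convergence under all noises with that law and at most that rate. For a scale of regularly varying normalizations, we also determine the worst almost sure error up to a constant factor. In particular, we show that a theorem of Bercu, Capderou and Durrieu on independent noise with finite variance needs a stronger moment assumption when $h_n=n^{-\alpha}$ with $1/4<\alpha<1/3$.

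**KEYWORDS**

Fixed-design regression; derivative estimation; strong mixing; almost sure convergence; deviation inequalities

## 1. Introduction

The speed at which a bivalve moves its shell reacts to pollution. It can be recovered from equally spaced measurements as the derivative of a regression function. With this application in view, Bercu, Capderou and Durrieu [2] studied the derivative of the Priestley–Chao estimate [14]. Their main result, Theorem 3.1 of [2], asserts almost sure convergence for independent and identically distributed noise with finite variance and $h_n=n^{-\alpha}$, $\alpha<1/3$. The residuals in their data are correlated, and they leave open the case of dependent noise with a kernel of unbounded support, such as the Gaussian one.

We settle the question of almost sure convergence over classes of stationary strongly mixing noise. Fix a centered nondegenerate marginal law, a mixing rate, and a nonincreasing bandwidth with $h_n\to0$ and $nh_n\to\infty$. We show that two explicit conditions decide whether the estimate converges for every noise in the class. If they hold, the convergence is locally uniform. If they fail, a single noise in the class makes the estimate inconsistent at each interior point. The variance may be infinite, the mixing rate may be arbitrarily slow, and the bandwidth may be irregular.

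For independent noise, Gasser and Müller [7] gave sufficient conditions, and the link between moments and moving sums goes back to Chow [5] and Lai [10]. Sufficient conditions under mixing are due, among others, to Roussas [17], to Hansen [9] for random design, and recently to Matsuoka and Torrent [11] for equispaced design. Strong Gaussian approximations [3, 12, 18] also yield sufficient conditions when the variance is finite. The use of quantiles to obtain sharp mixing conditions comes from Doukhan, Massart and Rio [6] and Rio [15, 16]. Counterexamples for partial sums appear in [6] and in Bradley [4]. We know of no earlier criterion covering all marginal laws, mixing rates and monotone bandwidths.

Our upper bound starts from Rio's truncation and coupling method [16]. Applying it at two levels gives a deviation inequality that keeps track of bursts of every size. We combine this with the maximal ergodic inequality, as is usual for moving averages [1]. The lower bound uses a covering of the integers by random intervals, arranged to have exactly the prescribed marginal law.

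Section 2 defines the estimate and the noise classes. Section 3 states the theorems, and Section 4 works out examples. The proofs occupy Appendices A to D.

## 2. Estimation of the derivatives

We observe
$$Y_k=f(t_k)+\varepsilon_k,\qquad t_k=k/n,\quad 1\le k\le n,$$
where, as in [2], the noise sequence does not depend on $n$. For an integer $r\ge0$, let
$$\widehat f^{(r)}_{n,h}(x)=\frac1{nh^{r+1}}\sum_{k=1}^nY_k\,K^{(r)}\Big(\frac{x-t_k}{h}\Big),\qquad \widehat f^{(r)}_n=\widehat f^{(r)}_{n,h_n}.$$
The estimate of [2] corresponds to $r=1$.

Let $F$ be a law on $\mathbb R$, and let $a=(a_k)_{k\ge1}$ be a nonincreasing sequence in $[0,1]$ tending to zero. The class $\mathcal E(F,a)$ consists of the strictly stationary sequences $(\varepsilon_k)_{k\in\mathbb Z}$ with marginal law $F$ such that, for all $k\ge1$,
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le a_k\qquad\text{for } A\in\sigma(\varepsilon_j,j\le0),\ B\in\sigma(\varepsilon_j,j\ge k).$$
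When $a=0$, it contains only the independent sequence.

Following [6, 16], define for $u\in[0,1]$
$$Q(u)=\inf\{t\ge0:\mathbb P(|\varepsilon_0|>t)\le u\},\qquad q(u)=\inf\{k\ge1:a_k\le u\},\qquad R=qQ.$$
These functions are nonincreasing and right-continuous. Let $\nu(du)=du/q(u)$ on $]0,1[$ and
$$G(y)=\nu(R>y).$$
One may think of a burst of height $Q(u)$ that lasts $q(u)$ steps and occurs at rate $\nu(du)$. Then $G(y)$ is the rate of bursts whose total size exceeds $y$. When $a=0$, we have $G(y)=\mathbb P(|\varepsilon_0|>y)$.

## 3. Theoretical results

The following assumptions are in force throughout.

$(\mathcal A_1)$ The kernel $K$ is integrable with integral one, and $K,\dots,K^{(r-1)}$ are absolutely continuous. For $\psi=K^{(r)}$ and every $B>0$, the supremum of $|\psi|$ and the total variation of $\psi$ on $[j,j+1]$ are $O((1+|j|)^{-B})$, $j\in\mathbb Z$.

$(\mathcal A_2)$ The function $f$ belongs to $C^r([0,1])$.

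$(\mathcal A_3)$ The law $F$ is integrable, centered and nondegenerate.

$(\mathcal A_4)$ The sequence $h_n\in\,]0,1[$ is nonincreasing, $h_n\to0$ and $nh_n\to\infty$.

For $r=1$, assumption $(\mathcal A_1)$ covers the kernels allowed in [2], including the Gaussian one, as well as the Epanechnikov kernel. Set
$$m_n=nh_n,\qquad L_n=\log(1/h_n),\qquad \Psi_n(y)=m_n\int_0^1\sinh(tL_n)\,G(ty)\,dt .$$
The main result is the following criterion.

**Theorem 3.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_4)$, let $r\ge1$ and put $b_n=nh_n^{r+1}$. The following statements are equivalent.*

*(i) For every $\eta>0$,*
$$\sum_{n\ge1}G(\eta b_n)<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\Psi_n(\eta b_n)\le1. \tag{1}$$

*(ii) For every noise in $\mathcal E(F,a)$, every compact $\mathcal X\subset\,]0,1[$ and every sequence $h'_n\ge h_n$ tending to zero,*
$$\lim_{n\to\infty}\ \sup_{h_n\le h\le h_n'}\ \sup_{x\in\mathcal X}\big|\widehat f^{(r)}_{n,h}(x)-f^{(r)}(x)\big|=0\qquad a.s.$$

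*(iii) There is $x\in\,]0,1[$ such that, for every noise in $\mathcal E(F,a)$, $\widehat f_n^{(r)}(x)\to f^{(r)}(x)$ with positive probability.*

*Proof.* See Appendix A. □

**Remark.** Statement (ii) covers data-driven bandwidths in $[h_n,h_n']$. The necessity of (i) concerns the class: a particular dependent noise may behave better than the worst one.

**Remark.** The criterion depends on $(F,a)$ only through $G$, and $\int_0^\infty G(y)\,dy=\mathbb E|\varepsilon_0|$. Hence the estimate is strongly consistent over $\mathcal E(F,a)$ exactly when it is so for independent symmetric errors whose absolute value has tail function $G$.

Theorem 3.1 follows from a two-sided bound on rates. Let $\varphi:\,]0,1[\,\to\,]0,\infty[$ be nondecreasing and regularly varying at zero with index $\gamma>0$. From now on,
$$b_n=nh_n\varphi(h_n),\qquad \eta^*=\inf\{\eta>0:\text{(1) holds}\}\in[0,\infty].$$
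Theorem 3.1 corresponds to $\varphi(h)=h^r$. Since $G$ is nonincreasing, (1) holds for all $\eta>\eta^*$.

**Theorem 3.2.** *Assume $(\mathcal A_1)$–$(\mathcal A_4)$, let $r\ge0$ and let $\varphi$ be as above.*

*(a) There is $C=C(\psi,\gamma)$ such that, for every noise in $\mathcal E(F,a)$,*
$$\limsup_{n\to\infty}\ \sup_{h_n\le h<1}\ \sup_{x\in[0,1]}\frac{h^r}{\varphi(h)}\big|\widehat f^{(r)}_{n,h}(x)-\mathbb E\widehat f^{(r)}_{n,h}(x)\big|\le C\eta^*\qquad a.s.$$

*(b) There are $c=c(\psi,F)>0$ and a noise in $\mathcal E(F,a)$, depending only on $F$ and $a$, such that for every $x\in\,]0,1[$ and every real sequence $(\mu_n)$,*
$$\limsup_{n\to\infty}\frac{h_n^r}{\varphi(h_n)}\big|\widehat f^{(r)}_n(x)-\mu_n\big|\ge c\,\eta^*\qquad a.s.$$

*Proof.* See Appendix B. □

The upper bound rests on a finite-sample inequality. Write $S_k=\varepsilon_1+\dots+\varepsilon_k$ and $S^*_\ell=\max_{k\le\ell}|S_k|$. Let $v(y)$ be the Lebesgue measure of $\{R>y\}$, and put
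$$d(y)=q(v(y)),\qquad \Lambda(y)=\int_{R>y}R\,d\nu=\int_0^{v(y)}Q(u)\,du.$$

**Theorem 3.3.** *Assume $(\mathcal A_3)$ and let $0<\theta\le1$. Suppose that an integer $\ell\ge1$ and numbers $L\ge1$, $y>0$ satisfy*
$$\ell\int_0^1\sinh(tL)G(ty)\,dt\le2,\qquad \ell\Lambda(y)\le ye^{-\theta L},\qquad d(y)\le\ell e^{-\theta L}. \tag{2}$$
*Then, for every noise in $\mathcal E(F,a)$ and with $C_\theta$ depending only on $\theta$,*
$$\mathbb E\big(S_\ell^*-C_\theta y\big)_+\le6\ell\Lambda(y)+C_\theta\,ye^{-2L}.$$

*Proof.* See Appendix C. □

## 4. Examples

For regular bandwidths, the second condition in (1) takes a familiar form.

**Corollary 4.1.** *In the setting of Theorem 3.2, suppose that $(h_n)$ is regularly varying with index $-\alpha$, $0<\alpha<1$. Then $\eta^*<\infty$ if and only if $\sum G(b_n)<\infty$ and $m_n\log n=O(b_n^2)$. Likewise, $\eta^*=0$ if and only if $\sum G(b_n)<\infty$ and $m_n\log n=o(b_n^2)$.*

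*Proof.* See Appendix D. □

**Power bandwidths.** Let $h_n=n^{-\alpha}$ and $r\ge1$. Strong consistency over $\mathcal E(F,a)$ holds if and only if
$$\alpha<\frac1{2r+1}\qquad\text{and}\qquad\int_0^1q^{p-1}Q^p\,du<\infty,\quad\text{where } p=\frac1{1-(r+1)\alpha}. \tag{3}$$
This integral is Rio's, and for $p<2$ sufficiency also follows from his strong law [15]. Suppose that $r=1$, $\mathbb E|\varepsilon_0|^s<\infty$ for some $s>1$, and $a_k=O(k^{-\omega})$ for some $\omega>0$. Then (3) holds whenever
$$\alpha<\frac13\qquad\text{and}\qquad 2\alpha<\Big(1-\frac1s\Big)\frac{\omega}{\omega+1}.$$

**Independent noise.** For $a=0$ and $r=1$, condition (3) reads $\alpha<1/3$ and $\mathbb E|\varepsilon_0|^{1/(1-2\alpha)}<\infty$. So Theorem 3.1 of [2] is true for $\alpha\le1/4$, but false as stated for $1/4<\alpha<1/3$. Its proof invokes the law of the iterated logarithm of [8] at equation (A.16). With $t_k=k/n$, however, the window travels along the noise sequence and meets every large error.

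**The usual uniform rate.** Let $h_n=n^{-\alpha}$, $0<\alpha<1$ and $r\ge0$. Take $\varphi(h)=h^{(1-\alpha)/(2\alpha)}\sqrt{\log(1/h)}$ near zero. We find that
$$\sup_{x\in[0,1]}\big|\widehat f_n^{(r)}(x)-\mathbb E\widehat f_n^{(r)}(x)\big|=O\Big(\sqrt{\frac{\log n}{nh_n^{2r+1}}}\Big)\qquad a.s.$$
holds throughout $\mathcal E(F,a)$ if and only if $\sum G(\sqrt{nh_n\log n})<\infty$. Under geometric mixing and a moment of order $s>2$, this allows every $\alpha<1-2/s$. The almost sure theorem of [11], which also covers nonstationary arrays, requires $s>4$, $\alpha<1-4/s$ and a compactly supported kernel.

**An irregular bandwidth.** In general, the condition on $\Psi_n$ cannot be replaced by $nh_n^{2r+1}/\log n\to\infty$, even for bounded noise. Let $r=1$ and let $F$ be uniform on $\{-1,1\}$. Put $N_0=8$, $N_i=N_{i-1}^{24}$, $D_i=N_i^{1/3}$, and choose
$$h_n=N_i^{-1/4}\quad(N_i\le n<N_{i+1}),\qquad a_k=1/N_{i-1}\quad(D_{i-1}\le k<D_i).$$
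Then $nh_n^3\ge n^{1/4}$, and $R=q=D_i$ on $[1/N_i,1/N_{i-1}[$.

For large $i$, the inequality $\eta b_n<D_i$ forces $n<N_i$, and hence $n<D_iN_{i-1}^{1/2}/\eta$. The series in (1) therefore converges for every $\eta$, by comparison with $\sum N_{i-1}^{-1/2}$. On the other hand, (A.2) below gives, for large $i$,
$$\Psi_{N_i}(\eta b_{N_i})\ge \frac{N_i^{-1/4}D_i}{4\eta^2N_{i-1}}=\frac{N_{i-1}}{4\eta^2}\longrightarrow\infty.$$
Thus $\eta^*=\infty$.

## Appendix A. Proof of the convergence criterion

We first record two formulas used throughout. By Fubini's theorem,
$$L\int_0^1\sinh(tL)G(ty)\,dt=\int\Big(\cosh\frac{L(R\wedge y)}y-1\Big)d\nu. \tag{A.1}$$
Consequently,
$$\Psi_n(y)\ge\frac{m_nL_n}{2y^2}\int(R\wedge y)^2d\nu. \tag{A.2}$$
The function $y^{-2}\int(R\wedge y)^2d\nu$ is positive and nonincreasing, and $m_nL_n\to\infty$. Hence
$$\eta^*<\infty\quad\Longrightarrow\quad b_n\to\infty. \tag{A.3}$$

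We now deduce Theorem 3.1 from Theorem 3.2 with $\varphi(h)=h^r$. Statement (i) says that $\eta^*=0$. Plainly (ii) implies (iii), and (iii) implies (i) by Theorem 3.2(b) with $\mu_n=f^{(r)}(x)$.

Assume (i). By Theorem 3.2(a), only the bias remains to be treated. The function $t\mapsto f(t)\psi((x-t)/h)$ has total variation on $[0,1]$ bounded uniformly in $x$ and $h$. Comparing the Riemann sum with its integral gives
$$\mathbb E\widehat f^{(r)}_{n,h}(x)=\frac1{h^{r+1}}\int_0^1f(t)\psi\Big(\frac{x-t}h\Big)dt+O\Big(\frac1{nh^{r+1}}\Big).$$
By (A.3), the error term tends to zero uniformly in $h\ge h_n$.

Since $K$ is integrable and $\psi$ decreases rapidly, $K,\dots,K^{(r-1)}$ also decrease rapidly. After $r$ integrations by parts, the main term is therefore $h^{-1}\int_0^1f^{(r)}(t)K((x-t)/h)\,dt+o(1)$. This tends to $f^{(r)}(x)$ as $h\to0$, uniformly on $\mathcal X$, which proves (ii). □

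## Appendix B. Proof of the almost sure rates

Write
$$T_{n,h}(x)=\sum_{k=1}^n\varepsilon_k\psi\Big(\frac{nx-k}{nh}\Big),\qquad T_n=T_{n,h_n},\qquad y_n=2\eta b_n.$$
The normalized error in part (a) equals $|T_{n,h}(x)|/(nh\varphi(h))$. We shall use that $b_n/n$ is nonincreasing, and that $\varphi(h)=h^{\gamma+o(1)}$ as $h\to0$.

Right-continuity gives $R(v(y))\le y$, and $Q(v(y))$ is bounded away from zero for large $y$. Hence
$$d(y)=O(y)\quad(y\to\infty),\qquad\text{and}\qquad q(u)\le d(y)\ \text{ whenever } R(u)\le y. \tag{B.1}$$

**Lemma B.1.** *Suppose that $b_n\to\infty$ and $\sum G(\eta b_n)<\infty$. Then*
$$nG(y_n)\le n\Lambda(y_n)/y_n\longrightarrow0.$$
*If moreover $h_{n_{i+1}}\le h_{n_i}/2$ for all $i$, then $\sum_i n_i\Lambda(y_{n_i})/y_{n_i}<\infty$.*

*Proof.* Let $\mathcal N(z)=\#\{k:\eta b_k<z\}$, so that $\int\mathcal N(R)\,d\nu=\sum G(\eta b_k)<\infty$. Let $z>y_n$. Every integer $k$ with $n\le k<2nz/y_n$ satisfies $\eta b_k\le ky_n/(2n)<z$. There are at least $nz/y_n$ such integers, so
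$$\frac n{y_n}R\,\mathbf 1_{\{R>y_n\}}\le\mathcal N(R).$$
The first claim follows by dominated convergence. Along $(n_i)$, the ratio $n_i/y_{n_i}$ at least doubles at each step. The sum over $i$ of the left-hand sides is thus at most $2\mathcal N(R)$, which gives the second claim. □

### B.1. The upper bound

We may assume that $\eta^*<\infty$, so that $b_n\to\infty$. Fix $\eta>\eta^*$. Put $n_1=1$ and $n_{i+1}=\min\{n:h_n\le h_{n_i}/2\}$. For a given $i$, abbreviate
$$h=h_{n_i},\qquad L=L_{n_i},\qquad y=y_{n_i},\qquad\ell=\lfloor n_ih\rfloor,\qquad\theta=\min(1,\gamma/2).$$
For large $i$, the three conditions in (2) follow respectively from (1), Lemma B.1 and (B.1).

The variables
$$D_j=\max_{k\le\ell}|S_{(j-1)\ell+k}-S_{(j-1)\ell}|,\qquad j\ge1,$$
form a stationary sequence. The maximal ergodic inequality and Theorem 3.3 give
$$\mathbb P\Big(\sup_{J\ge1}\frac1J\sum_{j\le J}(D_j-C_\theta y)_+>hy\Big)\le\frac{\mathbb E(D_1-C_\theta y)_+}{hy}\le\frac{6n_i\Lambda(y)}y+C_\theta h.$$
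The right-hand side is summable in $i$, by Lemma B.1 and the geometric decay of $h_{n_i}$. Almost surely, these events therefore fail for all large $i$.

Take such an $i$ and $n_i\le n<n_{i+1}$. An interval in $\{1,\dots,n\}$ of diameter at most $m_n$ meets at most $4n/n_i$ blocks of length $\ell$. All of them have index at most $3n/(n_ih)$. The sum of the noise over this interval is thus bounded in absolute value by
$$2(4C_\theta+3)\,yn/n_i\le C\eta b_n,$$
where we used $h_n>h/2$ and the regular variation of $\varphi$.

Now let $g\in[h_n,1[$. By subdivision, the sums over intervals of diameter at most $ng$ are bounded by $2(g/h_n)C\eta b_n\le2C\eta\,ng\varphi(g)$. Split $T_{n,g}(x)$ according to the integer part of $(nx-k)/(ng)$ and sum by parts on each piece. By $(\mathcal A_1)$,
$$\sup_x|T_{n,g}(x)|\le C(\psi,\gamma)\,\eta\,ng\varphi(g).$$
Letting $\eta$ decrease to $\eta^*$ along a sequence proves part (a).

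### B.2. A least favorable noise

Attach the following variables to the sites $i\in\mathbb Z$, independently and with the same law at each site.

- A pair $(U_i,\xi_i)$, where $U_i$ is uniform on $]0,1[$, $\xi_i$ has law $F$, and $|\xi_i|=Q(U_i)$.
- A mark which, given this pair, declares $i$ *active* with probability $1/(4q(U_i))$.
- Three further independent variables: $\xi_i'$ with law $F$, a fair sign $\delta_i$, and $\zeta_i$ with a law specified below.

An active site $i$ covers the interval $I_i=\{i,\dots,i+q(U_i)-1\}$. Its *value* is $\xi_i$ if $\delta_i=1$, and $\xi_i'$ otherwise. For a Borel set $B$, the expected number of active sites that cover a given $k$ and have value in $B$ is $F(B)/4$. In particular, $k$ is covered by finitely many sites.

If $k$ is covered, let $\varepsilon_k$ be the value of the covering site with the smallest $U_i$. Otherwise let $\varepsilon_k=\zeta_k$. The measure $F_1(B)=\mathbb P(k\text{ covered},\ \varepsilon_k\in B)$ satisfies $F_1\le F/4$. We give $\zeta_k$ the nondegenerate law $(F-F_1)/(1-F_1(\mathbb R))$. Then $(\varepsilon_k)$ is stationary with marginal law exactly $F$.

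The sequence $(\varepsilon_j)_{j\le0}$ depends only on the sites $i\le0$. Deleting those sites leaves $(\varepsilon_j)_{j\ge k}$ unchanged unless one of them covers $k$. This requires $q(U_i)>k$, that is $U_i<a_k$, and so has probability at most $a_k/4$. The mixing coefficient at lag $k$ is therefore at most $a_k/2$, and the noise belongs to $\mathcal E(F,a)$.

For $0<y\le\infty$, call a site $i$ *$y$-good* if it is active, $\xi_i\xi_i'\le0$, and $I_i$ meets no interval of an active site $k$ with $U_k<U_i$ and $R(U_k)\le y$. This property does not involve the signs $\delta_k$. An $\infty$-good site gives its value to all of $I_i$.

**Lemma B.2.** *Let $w_i:\,]0,1[\,\to[0,1]$ be finitely many measurable functions, and set*
$$Z=\sum_{i\ y\text{-good}}w_i(U_i),\qquad\lambda=\sum_i\int w_i\,d\nu.$$
*Then $\mathbb P(Z\ge c\lambda)\ge c\min(\lambda,1)$, where $c>0$ depends only on $F$.*

*Proof.* Condition on the variables at $i$, with $U_i=u$. The probability that $I_i$ meets the interval of an active site $k$ with $U_k<u$ is at most
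$$\int_0^u\frac{q(t)+q(u)}{4q(t)}\,dt\le\frac12.$$
Since $F$ charges both half-lines, it follows that $\mathbb EZ\ge c\lambda$. Also, $Z$ is at most the sum of $w_i(U_i)$ over all active sites. The terms of that sum are independent, so $\mathbb EZ^2\le\lambda+\lambda^2$. The Paley–Zygmund inequality concludes the proof. □

### B.3. The lower bound

Fix $x\in\,]0,1[$ and a real sequence $(c_n)$. We must show that
$$\Gamma:=\limsup_{n\to\infty}\frac{|T_n(x)-c_n|}{b_n}\ge c\eta^*\qquad a.s.$$
Below, $c$ denotes positive constants depending only on $F$ and $\psi$.

By $(\mathcal A_1)$, there is a nondegenerate interval $[\tau_1,\tau_2]$ on which $\psi$ has constant sign and $|\psi|\ge c$. Define the *core*
$$\mathcal C_n=\{k\in\mathbb Z:\ \tau_1\le(nx-k)/m_n\le\tau_2\},$$
which lies in $\{1,\dots,n\}$ for large $n$. Put
$$e_{n,i}=\frac{\xi_i-\xi_i'}2\sum_{k\in I_i\cap[1,n]}\psi\Big(\frac{nx-k}{m_n}\Big).$$
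If $i$ is $\infty$-good, reversing $\delta_i$ changes $T_n(x)$ by $-2\delta_ie_{n,i}$. Moreover,
$$|e_{n,i}|\ge cR(U_i)\qquad\text{if }\ \xi_i\xi_i'\le0\ \text{ and }\ I_i\subset\mathcal C_n. \tag{B.2}$$
Reversing the signs on a set of sites chosen without looking at the signs preserves the law of the whole construction.

**Step 0: we may assume that $b_n\to\infty$.** By the ergodic theorem, the number of uncovered sites in $\mathcal C_n$ tends to infinity in probability. Condition on everything except the $\zeta_k$. By the Kolmogorov–Rogozin inequality [13], a weighted sum of independent copies of a nondegenerate variable, with $N$ weights of modulus at least $c$, falls in any interval of fixed length with probability $O(N^{-1/2})$. Hence $|T_n(x)-c_n|\to\infty$ in probability. If $(b_n)$ has a bounded subsequence, then $\Gamma=\infty$ almost surely.

Assume from now on that $b_n\to\infty$. Changing finitely many sites alters finitely many $\varepsilon_k$, so $\Gamma$ is almost surely constant by the zero–one law.

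**Step 1: if $\sum G(\eta b_n)=\infty$, then $\Gamma\ge c\eta$.** For large $j$, let
$$n_j=\max\{n:\eta b_n<2^j\},\qquad \mathcal U_j=\{u:\ 2^{j-1}<R(u)\le2^j\}.$$
The divergence of the series implies that $\sum_jn_j\nu(\mathcal U_j)=\infty$. For $n_j<n\le2n_j$, we have
$$\eta b_{n_j}<2^j\le\eta b_n\le2\eta b_{n_j}<2^{j+1}.$$
As $\varphi$ is monotone, this gives $m_{n_j}\le m_n\le2m_{n_j}$.

Choose values of $n$ in this range, spaced by a fixed large multiple of $m_{n_j}$, so that their cores are disjoint. The union $B_j$ of the left halves of these cores satisfies $\liminf|B_j|/n_j>0$. By (B.1), a site $i\in B_j$ with $U_i\in\mathcal U_j$ has $q(U_i)=O(2^j)=o(m_{n_j})$. For large $j$, the interval $I_i$ is therefore contained in the corresponding core.

Given a large $j_0$, choose $j_1$ with $\sum_{j=j_0}^{j_1}|B_j|\nu(\mathcal U_j)\ge1$. Apply Lemma B.2 with $y=\infty$ and $w_i=\sum_{j=j_0}^{j_1}\mathbf 1_{B_j}(i)\mathbf 1_{\mathcal U_j}$. With probability at least $c$, there is an $\infty$-good site $i\in B_j$ with $U_i\in\mathcal U_j$ for some $j\ge j_0$. By (B.2), $|e_{n,i}|\ge c\eta b_n$ for the corresponding $n$. One of the two values of $\delta_i$ then gives $|T_n(x)-c_n|\ge c\eta b_n$. Thus
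$$\mathbb P\Big(\sup_{n>n_{j_0}}\frac{|T_n(x)-c_n|}{b_n}\ge c\eta\Big)\ge\frac c2$$
for all large $j_0$, and Step 1 follows.

**Step 2: there is $\kappa\in\,]0,1]$, depending only on $F$ and $\psi$, such that $\Gamma\ge c\eta$ whenever**
$$\sum G(\eta b_n)<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\Psi_n(4\eta b_n/\kappa)>1.$$

*Passing to a stable bandwidth.* Call $n$ *stable* if $h_{n^+}\ge h_n/2$, where $n^+=n+\lfloor n\sqrt{h_n}\rfloor$. Start from a large $n$ and iterate $n\mapsto n^+$ as long as the current index is unstable. The bandwidth is at least halved each time, so the indices increase strictly and stay below $n\prod_{j\ge0}(1+2^{-j/2}\sqrt{h_n})\le2n$. Hence $[n,2n]$ contains a stable index $n'$.

Take a large $n$ with $\Psi_n(Y)>1$, where $Y=4\eta b_n/\kappa$. Denote the quantities at $n$ by $h,m,L$ and those at $n'$ by $h',m',L',y'$. Then $y'\le\kappa Yh'/h\le Y$. In the representation (A.1), the set $\{R>y'\}$ contributes at most $nG(y')/L$ to $\Psi_n(Y)$. This tends to zero by Lemma B.1. Therefore
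$$\frac mL\int_{R\le y'}\Big(\cosh\frac{LR}Y-1\Big)d\nu\ge\frac12.$$
With $\rho=L'h/(Lh')\ge1$, we have $\kappa L'/y'\ge\rho L/Y$ and $m'/L'\ge m/(\rho L)$. By convexity, $\cosh(\rho t)-1\ge\rho(\cosh t-1)$. Dropping the primes, we obtain infinitely many stable $n$ such that
$$m\int_{R\le y}\Big(\cosh\frac Rz-1\Big)d\nu\ge\frac L2,\qquad\text{where } y=y_n,\quad z=\frac y{\kappa L}. \tag{B.3}$$
All limits below are taken along these $n$.

*Selecting a burst size.* At least one of the following holds:

(I) $m\int_{R\le z}(R/z)^2d\nu\ge L/4$;

(II) $m\,\nu(jz<R\le y)\ge Le^{-2j}/8$ for some integer $1\le j\le\kappa L$.

Indeed, otherwise the left side of (B.3) would be at most $L/4+(L/8)\sum_{j\ge1}e^{j+1-2j}<L/2$. In case (I), put $j=1$ and $w=(R/z)^2\mathbf 1_{\{R\le z\}}$. In case (II), put $w=\mathbf 1_{\{jz<R\le y\}}$. In both cases $w$ vanishes on $\{R>y\}$, and
$$R^2\ge(jz)^2w,\qquad m\int w\,d\nu\ge Le^{-2j}/8.$$

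*Building independent windows.* Let $n_l=n+l\lceil nh^{3/4}\rceil$ for integers $0\le l\le h^{-1/4}/2$. Stability gives $m/2\le m_{n_l}\le2m$, and we have $b_{n_l}\le2b_n$. The centers $n_lx$ are at mutual distance at least $xmh^{-1/4}$.

In each core $\mathcal C_{n_l}$, place $J=\lfloor\kappa L/j\rfloor\le L$ intervals, called *cells*, of $\lceil cm/L\rceil$ sites each. Keep them at distance more than $2d(y)$ from each other and from the ends of the core. This is possible because $d(y)=o(m/L)$ by (B.1). Call a site of a cell *selected* if it is $y$-good and $w(U_i)>0$. Whether a site is selected depends only on the sites within distance $d(y)$. The sums
$$W=\sum_{i\text{ selected in the cell}}\delta_ie_{n_l,i}$$
attached to the different cells are therefore independent.

Apply Lemma B.2 to one cell, with $w_i=w$. Then $\lambda\ge ce^{-2j}$, and we get $\mathbb P(Z\ge c)\ge ce^{-2j}$. In case (I) this holds because $\lambda\ge c$, and in case (II) because $Z$ is an integer. On the event $\{Z\ge c\}$, (B.2) gives $\sum e_{n_l,i}^2\ge c(jz)^2$, the sum being over the selected sites of the cell.

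By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. Hence
$$\mathbb P(W\ge cjz)\ge e^{-C_0j},$$
where $C_0$ depends only on $F$ and $\psi$, and not on $\kappa$. We now fix $\kappa=\min(1,1/(8C_0))$.

With probability at least $e^{-C_0\kappa L}\ge h^{1/8}$, all $J$ cells of a given core satisfy $W\ge cjz$. Their total is then at least $cJjz\ge cy/2$. There are at least $h^{-1/4}/2$ cores. With probability tending to one, this happens in at least one of them.

*Returning to the estimate.* The probability that an active site with $R(U_i)>y$ covers a point of $[1,2n]$ is at most $2nG(y)+v(y)\to0$. Outside this event, all selected sites are $\infty$-good.

Next, fix $B>1+\gamma$. By $(\mathcal A_1)$, simultaneously for all $l$, the sum of $|e_{n_l,i}|$ over the selected sites outside $\mathcal C_{n_l}$ is at most
$$O(h^B)\sum_{1\le i\le2n,\ i\text{ active}}q(U_i)|\xi_i-\xi_i'|.$$
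This bound has expectation $O(nh^B)=o(y)$.

Consequently, with probability tending to one, reversing the signs of all selected sites changes some $T_{n_l}(x)$ by at least $cy$. The reversal preserves the law, so
$$\mathbb P\Big(\max_l|T_{n_l}(x)-c_{n_l}|\ge cy/2\Big)\ge\frac12-o(1).$$
Since $y\ge\eta b_{n_l}$, Step 2 follows.

**Conclusion.** Let $0<\eta<\kappa\eta^*/4$. If $\sum G(\eta b_n)=\infty$, Step 1 applies. Otherwise, the series in (1) also converges at $4\eta/\kappa$. As $4\eta/\kappa<\eta^*$, the second condition in (1) fails there, and Step 2 applies. In both cases $\Gamma\ge c\eta$. Letting $\eta$ increase to $\kappa\eta^*/4$ proves part (b). □

## Appendix C. Proof of the deviation inequality

Put
$$V(y)=\int R\,(R\wedge y)\,d\nu=\int_{R\le y}R^2d\nu+y\Lambda(y).$$
The following lemma is Rio's reduction to independent blocks [16, Chapters 5 and 6], in the form we need.

**Lemma C.1.** *Let $y>0$ and $d=d(y)$. There is a centered variable $X$ with*
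$$|X|\le2y,\qquad\mathbb EX^2\le8dV(y),\qquad\mathbb E|X-S_d|\le2d\Lambda(y),$$
*such that for every $\ell$, on an extension of the probability space,*
$$S^*_\ell\le2y+M_1+M_2+D,\qquad D\ge0,\quad\mathbb ED\le6\ell\Lambda(y).$$
*Here each $M_i$ is the maximal absolute partial sum of at most $\ell/d$ independent copies of $X$.*

*Proof.* Let $v=v(y)$ and $M=Q(v)$. Then $d<\infty$, $dM\le y$, $a_d\le v$ and $Mv\le\Lambda(y)$. Clip $\varepsilon_k$ to $[-M,M]$ and center the result to obtain $\varepsilon_k'$. We have $\mathbb E|\varepsilon_k-\varepsilon_k'|\le2\Lambda(y)$. Let $X=\varepsilon_1'+\dots+\varepsilon_d'$, so that $|X|\le2dM\le2y$.

Rio's covariance inequality [16, Theorem 1.1] gives $|\mathrm{Cov}(\varepsilon_0',\varepsilon_k')|\le4\int_0^{a_k}(Q\wedge M)^2du$. Summing over $k$,
$$\mathbb EX^2\le8d\int_0^1(q\wedge d)(Q\wedge M)^2du\le8d\int_0^1Q\,(R\wedge y)\,du=8dV(y).$$

Let $X_j$ be the sum of the $\varepsilon_k'$ over the $j$th block of length $d$. We treat odd and even $j$ separately. Using independent uniform variables, the conditional quantile transformation gives successively a copy $X_j^*$ of $X$ that is independent of the $\sigma$-field $\mathcal F_j$ generated by the earlier blocks and uniform variables of the same parity. Since $X_j$ lies in an interval of length $2dM$,
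$$\mathbb E|X_j-X_j^*|=\int\mathbb E\big|\mathbb P(X_j\le t\mid\mathcal F_j)-\mathbb P(X_j\le t)\big|\,dt\le4dMa_d\le4d\Lambda(y).$$
An incomplete block contributes at most $2y$. The lemma follows with
$$D=\sum_{k\le\ell}|\varepsilon_k-\varepsilon_k'|+\sum_{j\le\ell/d}|X_j-X_j^*|.\qquad\square$$

Consider independent centered variables bounded by $B$, with total variance at most $W$. By the maximal form of Bennett's inequality, their maximal absolute partial sum exceeds $t$ with probability at most $2(eW/(Bt))^{t/B}$. Use this in Lemma C.1 at level $\lambda$, with $B=2\lambda$ and $t=4\lambda$, and apply Markov's inequality to $D$. For all $k\ge1$ and $\lambda>0$, we get
$$\mathbb P(S_k^*>11\lambda)\le4e^2\Big(\frac{kV(\lambda)}{\lambda^2}\Big)^2+\frac{6k\Lambda(\lambda)}\lambda. \tag{C.1}$$

Now assume (2). Let $d$ and $X$ be given by Lemma C.1 at level $y$, and put $z=y/L$. In the rest of this appendix, $C$ depends only on $\theta$. By (A.1) and the first condition in (2),
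$$\ell\int_{R\le y}\big(\cosh(R/z)-1\big)d\nu\le2L.$$
Together with the second condition, this yields
$$\ell V(y)\le4Lz^2+y^2e^{-\theta L}\le CLz^2. \tag{C.2}$$

Let $z\le\lambda\le y$. Since $t\le Ce^{-t/2}(\cosh t-1)$ for $t\ge1$, and $\lambda/z\le L$, we have
$$\frac{\ell\Lambda(\lambda)}\lambda\le\frac{\ell\Lambda(y)}z+\ell\int_{\lambda<R\le y}\frac Rz\,d\nu\le Le^{-\theta L}+CLe^{-\lambda/(2z)}\le CLe^{-\theta\lambda/(2z)}.$$
By (C.2) and the third condition in (2),
$$\frac\ell d\Big(\frac{dV(\lambda)}{\lambda^2}\Big)^2\le\frac d\ell\Big(\frac{\ell V(y)}{z^2}\Big)^2\le CL^2e^{-\theta L}\le CLe^{-\theta\lambda/(2z)}.$$

We now apply (C.1) inside a single block, with $k=d$. Since $\mathbb P(|X-S_d|>\lambda)\le2d\Lambda(\lambda)/\lambda$, the last two bounds give
$$\frac\ell d\,\mathbb P(|X|>12\lambda)\le CLe^{-\theta\lambda/(2z)}. \tag{C.3}$$
This holds for all $\lambda\ge z$, because the left side vanishes when $\lambda>y$.

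Let $t=\theta/(48z)$. Use the bound on $\mathbb EX^2$ and (C.2) on $\{|X|\le12z\}$, and use (C.3) on each set $\{12jz<|X|\le12(j+1)z\}$. As $X$ is centered,
$$\frac\ell d\big(\mathbb Ee^{\pm tX}-1\big)\le Ct^2\ell V(y)+CL\sum_{j\ge1}e^{\theta(j+1)/4-\theta j/2}\le CL.$$
Doob's inequality now gives $\mathbb P(M_i>s)\le2e^{CL-ts}$ for $i=1,2$. Put $s_0=(C+2)L/t$, which is a constant multiple of $y$. Integrating the tail,
$$\mathbb E(M_i-s_0)_+\le\frac2te^{-2L}\le\frac{96}\theta\,ye^{-2L}.$$
By Lemma C.1,
$$(S_\ell^*-2y-2s_0)_+\le D+(M_1-s_0)_++(M_2-s_0)_+ .$$
Taking expectations proves Theorem 3.3. □

## Appendix D. Proof of the criterion for regularly varying bandwidths

The sequence $(b_n)$ is regularly varying with index $\beta=1-\alpha(1+\gamma)$, and $L_n\sim\alpha\log n$. If $\beta>0$, the function $z\mapsto\#\{n:b_n<z\}$ is regularly varying with index $1/\beta$. In that case, the convergence of
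$$\sum_nG(\eta b_n)=\int\#\{n:\eta b_n<R\}\,d\nu$$
does not depend on $\eta$, and it implies $\int R^pd\nu<\infty$ for $0<p<1/\beta$.

Suppose that (1) holds for some $\eta$. By (A.2) and (A.3), $\limsup m_nL_n/b_n^2\le C\eta^2$, with $C$ independent of $\eta$. In particular $\beta\ge(1-\alpha)/2>0$, so that $\sum G(b_n)<\infty$. This proves both necessity statements.

Conversely, assume that $\sum G(b_n)<\infty$ and $m_nL_n=O(b_n^2)$. Again $\beta>0$. Choose $p$ with $1-\alpha/2<p\beta<1$, and let $y=\eta b_n$. Split the integral (A.1) at $R=y/L_n$ and $R=y/2$. For large $n$,
$$\Psi_n(y)\le\frac{m_nL_n}{y^2}\int_{R\le y}R^2d\nu+m_nh_n^{-1/2}G(y/L_n)+nG(y/2).$$
The last term tends to zero by Lemma B.1. By Markov's inequality, the middle term is at most $n^{1-\alpha/2-p\beta+o(1)}$, which tends to zero.

If $\beta\ge1/2$, then $p<2$, and the first term is $O(m_nL_ny^{-p})=o(1)$. If $\beta<1/2$, then $\int R^2d\nu<\infty$. In both cases,
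$$\limsup_{n\to\infty}\Psi_n(\eta b_n)\le\frac C{\eta^2}\limsup_{n\to\infty}\frac{m_nL_n}{b_n^2},$$
with $C$ independent of $\eta$. Both sufficiency statements follow. □
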